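\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\OK}{\mathcal O\mathcal K}
\newcommand{\vol}{\operatorname{vol}}

\title[Spurious states in subspace order selection]
{Spurious states in subspace order selection for vector ARMA models:
exact asymptotics for long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Subspace methods read the order of an ARMA model from the sample canonical
correlations $\hat\rho_1\ge\hat\rho_2\ge\cdots$ between $t$ past and $t$ future
observations, computed from $N$ windows. We study them for long horizons. The
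process is causal and invertible, its dimension $m$ may grow with $t$, and its
innovations are i.i.d.\ with $2+\delta$ moments, all with uniform constants. If
$(2+\delta)mt\le N\le t(\log t)^{1-\delta}$, we prove that
$\log\frac1{1-\hat\rho_1}$ is equivalent in probability to
\[
\ell_\rho=\Big(\frac{4\log t}{m+2}\,\log\frac{N+4t}{N-2mt}\Big)^{1/2},
\]
and that $t^{1-\alpha^2+o(1)}$ correlations exceed $1-e^{-\alpha\ell_\rho}$ for
$0<\alpha<1$, whatever the true order. A law of the same form holds for the small
singular values of the block Hankel data matrix. It gives the logarithmic
asymptotics of the conic singular value in the error bound for nuclear norm
penalized subspace estimation.
\end{abstract}

\maketitle

{\bf Keywords:} ARMA models, Subspace methods, Order selection, Canonical
correlations, Random block Hankel matrices.

\section{Introduction}

A vector ARMA model describes a stationary series $(x_s)$ in $\mathbb R^m$ by a
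recursion
\[
x_s=\sum_{i=1}^pA_ix_{s-i}+\sum_{j=0}^qB_je_{s-j}
\]
driven by i.i.d.\ noise. To fit it, one has to
\begin{enumerate}
\item choose the order, that is, the dimension of a minimal state;
\item estimate the coefficients.
\end{enumerate}
Subspace methods do this without maximizing the nonconcave likelihood. They arrange
$t$ past and $t$ future observations in two block Hankel matrices with $N$ columns,
regress one on the other, and read the order from the sample canonical correlations
\cite{Aka,Bau01,Bau05}. Chr\'etien, Wei and Al-sarray \cite{CWA} add a nuclear norm
penalty, in the spirit of \cite{FAZ}, so that one convex program performs both tasks.
For scalar Gaussian series they bound the error by means of a minimal conic singular
value $\Lambda$ of the Hankel matrix of the past.

The horizon $t$ has to exceed the memory of the process. Since the memory is unknown,
one would like to take $t$ large, and the effect of doing so is only partly
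understood. In the classical theory \cite{Bau01,Bau05}, $t$ is at most a power of
$\log N$. Nonasymptotic bounds showing that the data matrix is well conditioned
require $N$ to exceed $mt$ at least by logarithmic factors \cite{OO,Tut}. In high
dimension the picture resembles the one for independent entries. Loubaton \cite{Lou}
proved that Gaussian block Hankel matrices have no eigenvalues away from the
Marchenko--Pastur support if $mt\asymp N$ and $t=O(N^a)$ with $a<2/3$. Tieplova and
Loubaton \cite{TL} estimate the order from outlying canonical correlations when $m$
is proportional to $N$. In low dimension the picture is different. For scalar
Gaussian white noise and $t\asymp N$, Onatski and Kargin \cite{OnK} discovered that
the smallest eigenvalue of the normalized Gram matrix is
$o_{\bP}(\exp(-c\log^{1/3}t))$. They prove lower bounds only for a circulant variant,
and their simulations suggest decay like a power of $t$.

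The goal of this paper is to find what the order selection statistics are for long
horizons. Assume that the process is causal and invertible, that the noise has
$2+\delta$ moments, and that $(2+\delta)mt\le N\le t(\log t)^{1-\delta}$. We show that
the sample then contains polynomially many spurious states, whose canonical
correlations tend to one. We determine their number and their distance to one on the
logarithmic scale, with exact constants. The answer depends only on $(m,t,N)$, and
the dimension may grow. We obtain the corresponding law for the data matrix, and hence
for $\Lambda$.

We localize in frequency, an idea used for random Toeplitz matrices in \cite{SV,OnK},
and we patch frequencies together as in the IMS formula for Schr\"odinger operators
\cite{CFKS}. The main difficulty is local. The probability that a given vector filter
nearly annihilates the data is a Toeplitz determinant, but the number of essentially
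different filters contributes at the same exponential order. We count these filters
through the past--future canonical correlations of an auxiliary scalar spectrum,
whose product is again a ratio of Toeplitz determinants (compare \cite{JB}). This
leads to a problem of potential theory which can be solved explicitly.

\section{The subspace method}

\subsection{The model}
The dimension $m$, the number $N$ and the process may depend on $t$. The following is
assumed throughout, with constants $\delta\in(0,1)$ and $C_0$ that do not.

\medskip\noindent{\bf Assumption (A).}
{\it The $e_s\in\mathbb R^m$, $s\in\mathbb Z$, are i.i.d.\ and centered, with identity
covariance, and each coordinate satisfies $\bE|e_{s,j}|^{2+\delta}\le C_0$. Moreover
$x_s=\sum_{k\ge0}\Psi_ke_{s-k}$, the series $\sum\Psi_kz^k$ has an inverse
$\sum_{k\ge0}\Pi_kz^k$, and $\|\Psi_k\|+\|\Pi_k\|\le C_0e^{-k/C_0}$.}
\medskip

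Any fixed causal and invertible vector ARMA model qualifies if its innovations are
i.i.d., centered and nondegenerate, and have a moment of order greater than two.

\subsection{Prediction with Hankel matrices}
We observe $x_0,\dots,x_T$ and put $N=T-2t+2$. The past and the future are the
$mt\times N$ matrices
\[
X_{past}=(x_{k+i})_{0\le k<t,\ 0\le i<N},\qquad
X_{future}=(x_{t+k+i})_{0\le k<t,\ 0\le i<N}.
\]
A state space representation writes $X_{future}$ as $\OK\,X_{past}$ plus future noise
and a truncation term \cite{Bau05,CWA}. The rank of $\OK$ is at most the dimension of
the state.

\section{The estimation problem}

\subsection{Nuclear norm estimation of $\OK$}
The constrained estimator $\hat L$ of \cite{CWA} minimizes $\|L\|_*$ subject to
$\|X_{future}-LX_{past}\|_F\le\eta$. If $\OK$ is feasible, then
$\|\hat L-\OK\|_F\le2\eta/\Lambda$ by \cite{Tro}, where
\[
\Lambda=\inf\big\{\|DX_{past}\|_F:\ \|D\|_F=1,\
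\|\OK+\tau D\|_*\le\|\OK\|_*\text{ for some }\tau>0\big\}.
\]
We write $\lambda_1\le\dots\le\lambda_{mt}$ for the eigenvalues of
$X_{past}X_{past}^\top/N$.

\subsection{Order selection}
The sample canonical correlations $\hat\rho_1\ge\dots\ge\hat\rho_{mt}$ are the cosines
of the principal angles between the row spaces of $X_{past}$ and $X_{future}$. The
order is estimated by the number of large ones. Let $Z$ be $X_{past}$ stacked on
$X_{future}$, which is the data matrix for the horizon $2t$. If both blocks have full
row rank, the numbers $1\pm\hat\rho_k$ are the eigenvalues of
\begin{equation}\label{pencil}
ZZ^\top\quad\text{relative to}\quad
X_{past}X_{past}^\top\oplus X_{future}X_{future}^\top .
\end{equation}

\section{Main results}

\begin{theo}\label{main}
Assume {\rm(A)}, $t\to\infty$ and $(2+\delta)mt\le N\le t(\log t)^{1-\delta}$. Put
\[
\ell_\rho=\Big(\frac{4\log t}{m+2}\,\log\frac{N+4t}{N-2mt}\Big)^{1/2}.
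\]
Then $1-\hat\rho_1=\exp(-(1+o_{\bP}(1))\ell_\rho)$ and, for each fixed
$\alpha\in(0,1)$,
\[
\#\{k:\ 1-\hat\rho_k\le e^{-\alpha\ell_\rho}\}=t^{\,1-\alpha^2+o_{\bP}(1)} .
\]
\end{theo}

\begin{theo}\label{main2}
Assume {\rm(A)}, $t\to\infty$ and $(1+\delta)mt\le N\le t(\log t)^{1-\delta}$. Put
\[
\ell_X=\Big(\frac{4\log t}{m+2}\,\log\frac{N+2t}{N-mt}\Big)^{1/2}.
\]
Then $\lambda_1=\exp(-(1+o_{\bP}(1))\ell_X)$ and, for each fixed $\alpha\in(0,1)$,
\[
\#\{k:\ \lambda_k\le e^{-\alpha\ell_X}\}=t^{\,1-\alpha^2+o_{\bP}(1)} .
\]
If $\OK\ne0$, then $\Lambda=\sqrt N\exp(-(\frac12+o_{\bP}(1))\ell_X)$, whatever the
rank of $\OK$.
\end{theo}

In the range of Theorem \ref{main}, counting the $\hat\rho_k$ above a fixed level
below one returns the order $t^{1-o(1)}$. A level that excludes the spurious
correlations must tend to one. It then exceeds all the population correlations,
which are bounded away from one under (A). By contrast, for two independent Gaussian
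matrices with $mt/N\to c<1/2$, the limiting distribution of the $\hat\rho_k^2$ ends at
$4c(1-c)<1$ \cite{Wac}.

The rest of this section sets up the tools. The theorems are proved in
Section \ref{pf}.

\subsection{Some notations}
Let $\cP_d$ be the space of polynomials of degree at most $d$ whose coefficients are
row vectors in $\mathbb C^m$. Integrals over the unit circle are taken against
$d\theta/2\pi$. We write $|a|$ for the pointwise Euclidean norm,
$\|a\|^2=\int|a|^2$, and $a_I=\sum_{k\in I}a_kz^k$. With $S$ the shift, put
\[
(a(S)x)_i=\sum_ka_kx_{i+k},\qquad \|v\|_N^2=\sum_{i=0}^{N-1}|v_i|^2 .
\]
Thus $\|a(S)x\|_N^2$ is the quadratic form of $X_{past}X_{past}^\top$ on $\cP_{t-1}$.
Define
\[
J=J(t,N)=\frac{m+2}{4\log\frac{N+2t}{N-mt}},\qquad\text{so that}\qquad
\frac{N-mt}{4t}\le J\le\frac{N+2t}{4t}.
\]
We consider eigenvalues of size $e^{-\ell}$ in the range
\begin{equation}\label{R}
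(1+\delta')mt\le N\le t\log^3t,\qquad (\log t)^{\delta'}\le\ell\le(\log t)^{2/3},
\end{equation}
where $\delta'>0$ is fixed. There $J\asymp N/t$, and multiplying $t$ and $N$ by factors
$1+O(\varepsilon)$ multiplies $J$ by $1+O(\varepsilon)$. The letters $c,C$ denote
positive constants, and $P$ denotes a factor $\ell^{O(1)}$, or equivalently
$(\log t)^{O(1)}$. All may change from line to line. Note that $m\le P=e^{o(\ell)}$.

\subsection{A deterministic identity}

\begin{prop}\label{cone}
If $\OK\neq0$, then $\Lambda^2=N\lambda_1$.
\end{prop}
\begin{proof}
Clearly $\Lambda^2\ge N\lambda_1$. Let $u,v$ be left and right singular vectors of
$\OK$ for a nonzero singular value. Let $w$ be a unit eigenvector for $\lambda_1$, with
its sign chosen so that $w^\top v\le0$. The directional derivative of the nuclear norm
at $\OK$ along $D=u(w-\varepsilon v)^\top$ is $w^\top v-\varepsilon<0$. So $D$ is a
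descent direction, and we let $\varepsilon\to0$.
\end{proof}

\subsection{The local problem}
The key estimate concerns a small Gaussian block Hankel matrix.

\begin{lemm}\label{local}
Let $\ell\to\infty$, $d\asymp\ell^{5/4}$, $(1+\delta')md\le n\le P$ and $J=J(d,n)$. Let
$y_0,\dots,y_{n+d-1}$ be independent standard Gaussian vectors in $\mathbb R^m$
$(\beta=1)$ or in $\mathbb C^m$ $(\beta=2)$.

{\rm(a)} The probability that some nonzero $a\in\cP_d$ satisfies
$\|a(S)y\|_n^2\le e^{-\ell}\|a\|^2$ is at most $\exp(-(\beta/2-o(1))J\ell^2)$.

{\rm(b)} Let $\beta=2$ and $\mathbf e=(1,0,\dots,0)$. There is a deterministic scalar
polynomial $a_*$ of degree $d$ with the following properties. We have $|a_*(1)|=1$ and
$|a_*|\le P$ on the circle. The argument of $e^{-id\theta/2}a_*(e^{i\theta})$ is
constant up to $o(1)$ for $|\theta|\le c\ell/d$. For each fixed $A>0$, with probability
at least $\exp(-(1+o(1))J\ell^2)$, some $a\in\cP_d$ satisfies
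\[
|a-a_*\mathbf e|\le\ell^{-A}|a_*|\ \text{ on the circle},\qquad
\|a(S)y\|_n^2\le Pe^{-\ell}.
\]
\end{lemm}
\begin{proof}
See Sections \ref{pfa} and \ref{pfb}.
\end{proof}

\subsection{Reduction to Gaussian white noise}\label{red}
Let $K=\lceil\log^2t\rceil$, $\tilde\Psi(z)=\sum_{k\le K}\Psi_kz^{K-k}$ and
$\tilde\Pi(z)=\sum_{k\le K}\Pi_kz^{K-k}$. On the circle, both are bounded and their
products in either order equal $z^{2K}I+O(t^{-10})$. So $a\mapsto a\tilde\Psi$ and
$a\mapsto a\tilde\Pi$ distort norms by bounded factors, and for any interval $I$,
\begin{equation}\label{seg}
\|a_I\|\le C\|(a\tilde\Pi)_{I+[K,2K]}\|+Ct^{-10}\|a\| .
\end{equation}
Apply Markov's inequality to the Hilbert--Schmidt norms of the truncation errors. With
probability tending to one, for all $a\in\cP_{t-1}$,
\begin{equation}\label{transfer}
\|a(S)x-(a\tilde\Psi)(S)S^{-K}e\|_N+\|a(S)e-(a\tilde\Pi)(S)S^{-K}x\|_N\le t^{-5}\|a\| .
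\end{equation}
By stationarity, this transfers statements between $x$ and $e$, at the cost of changing
the horizon by $K$ and $\ell$ by $O(1)$.

Next put $Fv(\theta)=\sum_{s=0}^Tv_se^{-is\theta}$. By Parseval's identity,
\begin{equation}\label{pars}
\|a(S)v\|_N\le\|a\,Fv\|
\end{equation}
whenever the left side involves only $v_0,\dots,v_T$.

\begin{lemm}\label{couple}
Under \eqref{R} there is an i.i.d.\ sequence $\tilde e$, a function of $e$, such that
$\sup|F(e-\tilde e)|\le T^{1/2-c}$ and $\sup|F\tilde e|\le P\sqrt T$ with probability
tending to one. For each $\varepsilon\in(0,\frac12]$ there is $c>0$ with the following
property. Given an arc of length $T^{-\varepsilon}$, one can couple $\tilde e$ with a
standard Gaussian white noise $(g_s)_{s\in\mathbb Z}$ in $\mathbb R^m$ so that, outside
an event of probability $\exp(-T^c)$, $|F(\tilde e-g)|$ is at most $T^{1/2-c}$ on the
arc and at most $T^2$ everywhere.
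\end{lemm}
\begin{proof}
See Section \ref{pfc}.
\end{proof}
Under \eqref{R} we have $T^{-c}=o(e^{-10\ell})$, so these errors will be harmless.

\subsection{Localization in frequency}
Take an even integer $M\sim t\ell^{-5/4}$ and $\kappa=\lceil40\ell\rceil$. Put
\[
D(z)=\frac{1+z+\dots+z^{M-1}}M,\qquad\chi=D^\kappa,\qquad f_\omega(z)=f(e^{-i\omega}z).
\]
Then $\deg\chi\le\kappa M=o(t)$ and $N/M\le P$. On the circle,
\begin{equation}\label{fejer}
\|D\|^2=\frac1M,\qquad\sum_{j=0}^{M-1}|D(e^{2\pi ij/M}z)|^2=1,\qquad
|D(e^{i\theta})|\le\frac1{M|\sin(\theta/2)|}.
\end{equation}
Hence $|\chi_\omega|\le e^{-10\ell}|D_\omega|^2$ at distance at least $\pi/M$ from
$\omega$, and $|\chi_\omega|\le T^{-10}$ at distance at least $T^{-1/2}/4$.

We attach to $\omega$ an arc $B\supset[\omega-\pi/M,\omega+\pi/M]$ of length $2\pi/M'$.
If $\omega$ is at distance at least $\pi/M$ from $0$ and $\pi$, take $M'=M$. Otherwise
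call $\omega$ \emph{exceptional}, take $M'=M/2$, and center $B$ at $0$ or $\pi$. Let
$y=\mathbf 1_B(S)g$ be the Gaussian noise passed through the ideal filter of the band
$B$. Computing covariances shows that for each $r$ the sequence
$y^{(r)}=(\sqrt{M'}\,y_{r+kM'})_k$ is a standard white noise. It is real if $\omega$ is
exceptional and complex otherwise. Nonoverlapping bands in $(0,\pi)$ give independent
processes.

For a polynomial $f$ put
$f^\sharp(z)=M'\sum_kf_{kM'}z^{kM'}=\sum_{j<M'}f(e^{2\pi ij/M'}z)$. If
$f=\chi_\omega a$, then
\begin{equation}\label{alias}
\|f-\mathbf 1_Bf^\sharp\|^2\le2e^{-20\ell}\|D_\omega a\|^2 .
\end{equation}
Indeed, $|f|\le e^{-10\ell}|D_\omega|^2|a|$ off $B$. On $B$, the Cauchy--Schwarz
inequality and \eqref{fejer} give
$|f^\sharp-f|^2(z)\le e^{-20\ell}\sum_{j\neq0}|D_\omega a|^2(e^{2\pi ij/M'}z)$, and we
integrate. For a monomial $a$ of norm one, the bound \eqref{alias} equals
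$2e^{-20\ell}/M$.

Call an event \emph{negligible} if its probability is $O(\exp(-\log^At))$ for every $A$.
If $Q$ is a nonnegative quadratic form in centered Gaussian variables, then
$\bE\exp(Q/(4\bE Q))\le\sqrt2$. So $\{Q>e^\ell\,\bE Q\}$ is negligible.

\subsection{An upper bound on the number of small eigenvalues}

\begin{prop}\label{upper}
Assume {\rm(A)} and \eqref{R}. With probability tending to one, $\lambda_{mt}\le P$ and
\[
\#\{k:\lambda_k\le e^{-\ell}\}\le t\exp(-(1-o(1))J\ell^2).
\]
\end{prop}
\begin{proof}
By Section \ref{red} we may replace $x$ by $\tilde e$. The first claim then follows from
\eqref{pars}. Put $N'=N-(\kappa+1)M$. Call $\omega$ \emph{good} if
\begin{equation}\label{good}
\|(\chi_\omega a)(S)\tilde e\|_{N'}^2\ge4Ne^{-\ell}\|\chi_\omega a\|^2-Ne^{-2\ell}\|a\|^2
\qquad\text{for all }a\in\cP_{t+M}.
\end{equation}

Fix $\omega$, write $f=\chi_\omega a$, and couple $\tilde e$ with $g$ on the arc of
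length $T^{-1/2}$ centered at $\omega$. By \eqref{alias}, the linear map
$a\mapsto f(S)g-f^\sharp(S)y\in\mathbb C^{N'}$ has expected squared Hilbert--Schmidt norm
at most $PNe^{-20\ell}$. Together with \eqref{pars}, this shows that outside a negligible
event
\begin{equation}\label{err}
\|f(S)\tilde e-f^\sharp(S)y\|_{N'}^2\le Ne^{-10\ell}\|a\|^2
\qquad\text{for all }a\in\cP_{t+M}.
\end{equation}
We have $f^\sharp(z)=b(z^{M'})$ with $b\in\cP_d$, $d\sim t/M'$ and
$\|b\|^2=M'\|\mathbf 1_Bf^\sharp\|^2$. Let $n=\lfloor N'/M'\rfloor$, and define
$\ell'\sim\ell$ by $M'e^{-\ell'}=200Ne^{-\ell}$. Suppose that at least half of the phases
$r\in[0,M')$ satisfy $\|b(S)y^{(r)}\|_n^2\ge e^{-\ell'}\|b\|^2$ on $\cP_d$. Then
\[
\|f^\sharp(S)y\|_{N'}^2\ge\frac1{M'}\sum_r\|b(S)y^{(r)}\|_n^2
\ge100Ne^{-\ell}\|\mathbf 1_Bf^\sharp\|^2,
\]
and \eqref{good} follows from \eqref{alias} and \eqref{err}. We apply Lemma
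\ref{local}(a) to each phase, and Markov's inequality to the number of failing phases.
It follows that $\omega$ is bad with probability at most
$\exp(-(\beta/2-o(1))J\ell^2)$, uniformly in $\omega$. Here $\beta=1$ for exceptional
$\omega$ and $\beta=2$ otherwise.

Now let $a\in\cP_{t-1}$ and $\xi=\chi D$. Parseval's identity in $\omega$ gives
\[
\int\|(\xi_\omega a)(S)\tilde e\|_{N'}^2\frac{d\omega}{2\pi}\le\|\xi\|^2\|a(S)\tilde e\|_N^2,
\qquad\int\|\xi_\omega a\|^2\frac{d\omega}{2\pi}=\|\xi\|^2\|a\|^2 .
\]
Likewise $\|D_\omega a\|^2$ has mean $\|a\|^2/M$, and $1/M\le(\kappa+1)\|\xi\|^2$ because
$\xi(1)=1$. Apply \eqref{good} to $D_\omega a$ and integrate over the good frequencies.
This gives
\[
\|a(S)\tilde e\|_N^2\ge Ne^{-\ell}\big(3\|a\|^2-4G(a)\big),\qquad
G(a)=\|\xi\|^{-2}\int_{\rm bad}\|\xi_\omega a\|^2\frac{d\omega}{2\pi}.
\]
So the number of eigenvalues $\lambda_k\le e^{-\ell}$ is at most $2\operatorname{tr}G$.
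The trace is $mt$ times the measure of the bad set. The exceptional set has measure $2/M$,
so
\[
\bE\operatorname{tr}G\le mt\,e^{-(1-o(1))J\ell^2}+Pe^{-J\ell^2/3}.
\]
The last term tends to zero. Since the count is an integer, Markov's inequality finishes
the proof.
\end{proof}

\subsection{A lower bound on the number of small eigenvalues}
For the canonical correlations we need filters that nearly annihilate the data and also
have some weight near their midpoint.

\begin{prop}\label{lower}
Assume {\rm(A)}, \eqref{R} and $J\ell^2\le\vartheta\log t$, where
$\vartheta<\vartheta'<1$ are fixed. There is a deterministic interval $I$ of length at
most $t/\log t$, at distance $o(t)$ from $t/2$, with the following property. With
probability tending to one, there is a subspace $U\subset\cP_{t-1}$ of dimension at least
$t^{1-\vartheta'}$ on which
\[
\|a(S)x\|_N^2\le PNe^{-\ell}\|a\|^2,\qquad\|a_I\|^2\ge\|a\|^2/P .
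\]
\end{prop}
\begin{proof}
By \eqref{seg}, \eqref{transfer} and Lemma \ref{couple}, it suffices to treat $\tilde e$,
with an interval of length at most $t/(2\log t)$. Put $d=\lfloor t/M\rfloor-\kappa$ and
$n=\lceil N/M\rceil+\kappa+1$, and take $a_*$ from Lemma \ref{local}(b).

\emph{The interval.} The polynomial $f^\circ(z)=\sqrt M\chi(z)a_*(z^M)$ has degree
$t_0=t-o(t)<t$. For $|\theta|\le c\ell/t$, the argument of
$e^{-i\lfloor t_0/2\rfloor\theta}f^\circ(e^{i\theta})$ is constant up to $o(1)$.
Bernstein's inequality for the derivative gives $|f^\circ|\ge\sqrt M/4$ for
$|\theta|\le1/(Pt)$. Also $\int|f^\circ|\le P/\sqrt M$.

Let $D_1$ be the kernel $D$ with $M$ replaced by $M_1=\lfloor t/\sqrt\ell\rfloor$, and let
$G=|D_1|^{2j}$ with $j=\lceil\ell^{1/4}\rceil$. This trigonometric polynomial has degree
$o(t)$ and satisfies $\|G\|^2\le1/M$. It is at least $1/2$ for $|\theta|\le1/(Pt)$ and at
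most $2^{-j}$ for $|\theta|\ge c\ell/t$. Therefore
\[
\Big|\int e^{-i\lfloor t_0/2\rfloor\theta}f^\circ G\Big|\ge\frac1{P\sqrt M}.
\]
By the Cauchy--Schwarz inequality, the coefficients of $f^\circ$ within $o(t)$ of $t_0/2$
have norm at least $1/P$. By the pigeonhole principle, $\|f^\circ_I\|\ge1/P$ for an
interval $I$ of the required kind.

\emph{The filters.} Fix $\varepsilon<\min(\frac12,\vartheta'-\vartheta)$. Couple
$\tilde e$ with $g$ on the arc of length $T^{-\varepsilon}$ centered at $\pi/2$, and
consider the frequencies $\omega\in(2\pi/M)\mathbb Z$ in its middle half. Their bands do
not overlap. Hence the events of Lemma \ref{local}(b) for the corresponding sequences
$y^{(0)}$ are independent. With probability tending to one,
$R\ge t^{1-\varepsilon-\vartheta-o(1)}$ of them occur. For each such $\omega$, take the
polynomial $a$ given by the lemma and put
\[
f^\omega(z)=\sqrt M\,\chi_\omega(z)\,a(z^M)\in\cP_{t-1}.
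\]
Since $e^{iM\omega}=1$, we have
$\|f^\omega-f^\circ_\omega\mathbf e\|\le\ell^{-A}\|f^\circ\|$. If $A$ is large enough, then
$\|f^\omega_I\|\ge1/P$.

For $0\le i<N$ we have $(f^\omega(S)g)_i=\sqrt M\,(h(S)g)_0$, where
$h=z^i\chi_\omega(z)a(z^M)$. We replace $h$ by
$\mathbf 1_Bh^\sharp=\mathbf 1_B(z^i\chi_\omega)^\sharp a(z^M)$. Expand $a$ in monomials and
use \eqref{alias}. Outside a negligible event, for all $a$ and all these $\omega$, the
squared errors sum over $i$ to at most $PNe^{-19\ell}\|a\|^2$.

The moduli of the coefficients of $(z^i\chi_\omega)^\sharp$ sum to one, because $\chi$ has
nonnegative coefficients, $\chi(1)=1$, and $\chi$ vanishes at the other $M$th roots of
unity. Their exponents are of the form $kM$ with $0\le k<n$. So after the replacement each
output is at most $\|a(S)y^{(0)}\|_n$ in modulus. Using \eqref{pars} to pass from $g$ to
$\tilde e$, we get $\|f^\omega(S)\tilde e\|_N^2\le PNe^{-\ell}$.

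\emph{The subspace.} Let $\mathbf F:\mathbb C^R\to\cP_{t-1}$ send the basis vectors to
the $f^\omega$. Since $|f^\omega|\le P\sqrt M|D_\omega|^2$, we have
$|\langle h,f^\omega\rangle|^2\le P\int|h|^2|D_\omega|^2$ for every $h$. Summing with
\eqref{fejer} gives $\|\mathbf F\|\le P$. The form $\|(\mathbf Fv)_I\|^2$ thus has norm at
most $P$ and trace at least $R/P$. So it is at least $|v|^2/P$ on a subspace of dimension
$R'\ge R/P$. The form $\|(\mathbf Fv)(S)\tilde e\|_N^2$ has trace at most $RPNe^{-\ell}$.
So it is at most $PNe^{-\ell}|v|^2$ on a subspace of codimension at most $R'/2$. Take for
$U$ the image of the intersection of these two subspaces.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{main2}}\label{pf}
In Theorem \ref{main2} we have $J\ell_X^2=\log t$ and
$c(\log t)^{\delta/2}\le\ell_X\le C\sqrt{\log t}$. So \eqref{R} holds for
$\ell=\alpha\ell_X$ with any fixed $\alpha>0$. Proposition \ref{upper} bounds the count by
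$t^{1-\alpha^2+o(1)}$, which forces it to be zero if $\alpha>1$. For $\alpha<1$,
Proposition \ref{lower} with a slightly larger $\alpha$ gives the matching lower bound.
Together with Proposition \ref{cone}, this proves Theorem \ref{main2}.

We turn to Theorem \ref{main}, where $J(2t,N)\ell_\rho^2=\log t$. All statements below
hold with probability tending to one. By Proposition \ref{upper} and stationarity, the
second matrix in \eqref{pencil} is invertible and has norm at most $PN$. If
$1-\hat\rho_k\le e^{-\alpha\ell_\rho}$, then $ZZ^\top/N$ therefore has $k$ eigenvalues at
most $Pe^{-\alpha\ell_\rho}$. Proposition \ref{upper} for the horizon $2t$ gives
$k\le t^{1-\alpha^2+o(1)}$. This is the upper bound, and it includes the case $\alpha>1$.

For the lower bound, fix $\alpha<1$ and a small $\varepsilon>0$, and put
$\ell=(\alpha+\varepsilon)\ell_\rho$. Apply Proposition \ref{lower} with horizon
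$\lfloor2(1-\varepsilon)t\rfloor$ and $N+\lceil2\varepsilon t\rceil$ columns. We get a
subspace $U$ of dimension at least $t^{1-\alpha^2-O(\varepsilon)}$ and an interval
$I=[i_0,i_1)$ whose endpoints are $(1-\varepsilon+o(1))t$.

For $a\in U$ and $j\in\{0,1\}$, the polynomial $z^{t-i_j}a$ lies in $\cP_{2t-1}$. The first
form in \eqref{pencil} is at most $PNe^{-\ell}\|a\|^2$ at this polynomial. The second form
is at least its past part,
\[
q_j(a)=\sum_{i=t-i_j}^{t-i_j+N-1}\big|(a_{[0,i_j)}(S)x)_i\big|^2 .
\]
The two ranges of summation share $N-|I|$ consecutive indices. On these, the two outputs
differ by $a_I(S)x$.

We now use stationarity and Proposition \ref{upper} for this deterministic window, with
horizon $\lceil2t/\log t\rceil$ and level $\sqrt\ell$. The corresponding $J$ is at least
$c\log t$, so there is no eigenvalue below $e^{-\sqrt\ell}$. Consequently
\[
q_0(a)+q_1(a)\ge cNe^{-\sqrt\ell}\|a_I\|^2\ge Ne^{-o(\ell)}\|a\|^2\qquad(a\in U).
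\]
Diagonalize $q_0$ on $U$. We see that one of $q_0,q_1$ is at least half of this bound on a
subspace of dimension at least $\frac12\dim U$. By the min-max principle, \eqref{pencil}
has at least $\frac12\dim U$ eigenvalues below $e^{-\ell+o(\ell)}\le e^{-\alpha\ell_\rho}$.
Since $\varepsilon$ is arbitrary, the counting law follows. Letting $\alpha$ tend to one
from both sides gives the asymptotics of $\hat\rho_1$. \qed

\section{Conclusion}

Once the horizon exceeds $N/(\log N)^{1-\delta}$, and as long as $N\ge(2+\delta)mt$, the
leading sample canonical correlations follow a law that does not depend on the model, on
the logarithmic scale. The conic singular value of the nuclear norm is just the smallest
singular value of the data matrix, so low rank does not improve it. Our results do not
cover the critical window $N\asymp t\log t$, nearly square data matrices, or innovations
that are uncorrelated but dependent.

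\section{Appendix: Technical intermediate results}

In Sections \ref{prof}--\ref{pfb} the parameters are those of Lemma \ref{local}. Since
$J\ell^2\asymp n\ell^{3/4}$, any factor $P^n$ is $\exp(o(J\ell^2))$.

\subsection{Toeplitz determinants}
Let $T_k(W)$ be the $k\times k$ Toeplitz matrix with symbol $W$. Let $\cN$ be the operator
that multiplies the $j$th Fourier coefficient by $|j|$. For real $w$ put
$\cE(w)=\sum_{j\ge1}j|\hat w_j|^2=\frac12\int w\,\cN w$. The strong Szeg\H o theorem in its
monotone form \cite[Chapter 6]{Sim} states that
\begin{equation}\label{sz}
\log\det T_k(e^w)\le k\textstyle\int w+\cE(w),
\end{equation}
with equality if $e^{-w}$ is a trigonometric polynomial of degree at most $k$.

In the other direction, suppose that $\sigma=k+\cN v$ satisfies $0<\sigma\le3k$. Then
\begin{equation}\label{jen}
\log\det T_k(e^w)\ge k\textstyle\int w+\int w\,\cN v-\cE(v)-k\log(3k).
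\end{equation}
To see this, start from Heine's formula
$\det T_k(e^w)=\frac1{k!}\int\prod_{i\ne j}|z_i-z_j|\prod_ie^{w(z_i)}$. Apply Jensen's
inequality with independent points of density $\sigma/k$, and use
$\iint\log|z-z'|\,\sigma(z)\sigma(z')=-\cE(v)$.

\subsection{The extremal profile}\label{prof}
Put $n_1=n-md$ and $n_2=n+2d$, so that $n_2-n_1=(m+2)d$.

\begin{lemm}\label{profile}
There is a continuous even function $w_*\ge0$, nonincreasing on $[0,\pi]$ and with
$\cN w_*$ continuous, such that:

{\rm(i)} $\ell\le w_*(0)\le2\ell$ and $-n_1/3\le\cN w_*\le d$, with $\cN w_*=d$ for
$|\theta|\le2c\ell/d$;

{\rm(ii)} $n_1\int w_*+(m+2)\cE(w_*)=(1+o(1))J\ell^2$;

{\rm(iii)} every smooth $w\ge0$ with $\cN w\le d$ and $w(0)\ge\ell$ satisfies
\[
n_1\textstyle\int w+(m+2)\big(\int w\,\cN w_*-\cE(w_*)\big)\ge(1-o(1))J\ell^2 .
\]
\end{lemm}
\begin{proof}
Let $\gamma=2J\ell$ and $u=|\sin(\theta/2)|$. Note that
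$\gamma/n_1\asymp\gamma/n_2\asymp\ell/d\to0$. For $s>\gamma$ the arc $\{u\ge\gamma/s\}$ has
capacity $(1-\gamma^2/s^2)^{1/2}$ and equilibrium density
$\nu_s=s(s^2-\gamma^2/u^2)^{-1/2}$. On the circle, twice its Green function with pole at
infinity is
\[
g_s=2\operatorname{arccosh}\sqrt{\frac{1-u^2}{1-\gamma^2/s^2}}\quad(u<\gamma/s),
\qquad g_s=0\quad(u\ge\gamma/s).
\]
These classical formulas give
\[
\cN g_s=1-\nu_s,\qquad g_s(0)=2\operatorname{artanh}(\gamma/s),\qquad
\textstyle\int g_s=-\log(1-\gamma^2/s^2).
\]
The last quantity is $(1+o(1))\gamma^2/s^2$, uniformly for $s\ge n_1$.

Put $\varphi_s=s-\sqrt{(s^2-\gamma^2/u^2)_+}$. Then $0\le\varphi_s\le s$ and
$\partial_s\varphi_s=\cN g_s$. Hence $\int\varphi_s=\int\varphi_\gamma=\gamma$, and as
$s\to\infty$ the density $\varphi_s$ tends to a point mass $\gamma$ at $0$. Define
\[
w_*=\frac1{m+2}\int_{n_1}^{n_2}g_s\,ds,\qquad\text{so that}\qquad
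\cN w_*=\frac{\varphi_{n_2}-\varphi_{n_1}}{m+2}.
\]
Since $2\gamma\log(n_2/n_1)=(m+2)\ell$, and $\cN g_s\le1$ with equality on
$\{u<\gamma/s\}$, we get (i).

For $s'<s$ we have $\int g_s\,\cN g_{s'}=\int g_s$. Therefore
\begin{align*}
n_1\textstyle\int w_*&=(1+o(1))\,\gamma^2d/n_2,\\
(m+2)\cE(w_*)&=\frac{1+o(1)}{m+2}\int_{n_1}^{n_2}(s-n_1)\frac{\gamma^2}{s^2}\,ds
=(1+o(1))\big(J\ell^2-\gamma^2d/n_2\big).
\end{align*}
This gives (ii). Finally, for $w$ as in (iii), the bounds $w\ge0$ and
$\varphi_{n_1}\le n_1$ give
\begin{align*}
n_1\int w+(m+2)\int w\,\cN w_*&\ge\int w\varphi_{n_2}
=\gamma w(0)-\int_{n_2}^\infty\Big(\int g_s\,\cN w\Big)ds\\
&\ge2J\ell^2-(1+o(1))\gamma^2d/n_2 .
\end{align*}
Subtracting $(m+2)\cE(w_*)$ proves (iii).
\end{proof}

\subsection{Proof of Lemma \ref{local}(a)}\label{pfa}
Dropping one output if necessary, we assume $n=2k$. We may also assume $\|y\|\le P$, since
for a suitable $P$ the opposite event has probability below $e^{-2J\ell^2}$. If $\beta=1$,
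it is enough to consider real polynomials. Volumes refer to Lebesgue measure on real or
complex coefficients accordingly. We must bound the probability that some $a\in\cP_d$
satisfies
\begin{equation}\label{null}
\|a\|=e^{\ell/2},\qquad\|a(S)y\|_n\le1 .
\end{equation}
Write $W_a=1+|a|^2$.

\subsubsection{First step: there are few profiles $W_a$}
Let $\tau=(mnd)^{-4}$. The nonzero components of $a$ have at most $md$ zeros in total. So
for one of the radii $r=1+2j\tau$, $0\le j\le md$, no zero has modulus in
$(r-\tau,r+\tau)$. Replace $a(z)$ by $a(rz)$ and $y_s$ by $r^{-s}y_s$. This does not
decrease $\|a\|$, and it multiplies the $i$th output by $r^{-i}$. The density of the new
$y$ is at most $C$ times the standard one. At the cost of a factor $P$, we may therefore
restrict \eqref{null} to polynomials whose nonzero components have no zeros within
$\tau/2$ of the circle.

On the circle, the modulus of such a component is a multiple of
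$\prod_{i\le d}|1-\bar\zeta_iz|$ with $|\zeta_i|\le1-\tau/4$. For each component, record the
cells of the $\zeta_i$ in a grid of mesh $\tau/d$, and the integer part of $\log^+$ of its
norm. This splits the polynomials into at most $P^n$ classes. Within a class, $W_a$ varies
pointwise by a factor at most $P$.

It suffices to treat one class. Let $W=e^w$ be the function $W_a$ for one of its members.
By the Fej\'er--Riesz theorem, $W=|b|^2$ for a polynomial $b$ of degree at most $d$ with no
zeros in the closed disc. So $\cN w$ is $\deg b$ minus a sum of Poisson kernels, and
\begin{equation}\label{adm}
w\ge0,\qquad\cN w\le d,\qquad\max w\ge\ell,\qquad\textstyle\int w\le\ell+1 .
\end{equation}

\subsubsection{Second step: one annihilating filter produces many}
Suppose that $a$ satisfies \eqref{null}. We claim that the convex set
\[
\mathcal C=\{u\in\cP_d:\ |u|\le\tfrac12W_a^{1/2}\text{ on the circle},\ \|u(S)y\|_n\le1\}
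\]
satisfies
\begin{equation}\label{key}
\vol\mathcal C\ge P^{-n}\Big(\frac{\det T_k(W_a)^2}{\det T_{2k}(W_a)}\Big)^{\beta/2}.
\end{equation}

Let $f$ and $f'$ range over scalar Laurent polynomials with exponents in $[1,k]$ and
$(-k,0]$ respectively. Put $q(f)=\min_{f'}\int|f+f'|^2W_a$. This is a Schur complement. Its
eigenvalues $q_j\in(0,1]$ relative to the form $\int|f|^2W_a$ have product
$\det T_{2k}(W_a)/\det T_k(W_a)^2$.

Take the minimizing $f'$. Split $(f+f')a=h_-+h_+$ into its parts with exponents at most $d$
and greater than $d$. Then
\[
q(f)=\|f\|^2+\|f'\|^2+\|h_-\|^2+\|h_+\|^2 .
\]
Since $f'a$ has no exponent greater than $d$, the formula
\[
u=fa-h_+=h_--f'a
\]
defines an element of $\cP_d$, which depends linearly on $f$.

To evaluate $(u(S)y)_i$, use the first expression for $0\le i<k$ and the second for
$k\le i<2k$. In both cases only the outputs $(a(S)y)_j$ with $0\le j<n$ occur. Hence
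$\|u(S)y\|_n^2\le Pq(f)$. The first expression also gives $|u|^2\le Pq(f)W_a$ on the circle.
So $u\in\mathcal C$ whenever $q(f)\le1/P$. Moreover
\[
\|u\|^2=\|fa\|^2-\|h_+\|^2\ge\textstyle\int|f|^2W_a-q(f).
\]
On the span of the eigenvectors with $q_j\le\frac12$, this is at least
$\frac12\int|f|^2W_a$. Thus $\mathcal C$ contains an ellipsoid of the dimension of that
span, whose semiaxes have product at least $\prod_{q_j\le1/2}(Pq_j)^{-1/2}$. It also
contains the Euclidean ball of radius $1/P$, and hence half the sum of these two sets.
Since $\dim\cP_d\le2n$, this proves \eqref{key}.

\subsubsection{Third step: a first moment bound}
Let $\mathcal A=\{a'\in\cP_d:W/P\le W_{a'}\le PW\}$. If \eqref{null} holds for some $a$ in
our class, then $a+\mathcal C\subset\mathcal A$, and every $a'\in a+\mathcal C$ satisfies
$\|a'(S)y\|_n\le2$. For fixed $a'\in\mathcal A$ the output has covariance $T_n(|a'|^2)$, so
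\[
\bP(\|a'(S)y\|_n\le2)\le e^{4}\,\bE e^{-\frac\beta2\|a'(S)y\|_n^2}
\le P^n\det T_n(W)^{-\beta/2}.
\]
Also $\mathcal A\subset\{\int|a'|^2/W\le P\}$, which gives
$\vol\mathcal A\le P^n\det T_{d+1}(1/W)^{-m\beta/2}$. Integrate over $\mathcal A$ and divide
by \eqref{key}. The determinant of order $n=2k$ cancels, and the probability for our class
is at most
\[
P^n\big[\det T_k(W)^2\,\det T_{d+1}(1/W)^m\big]^{-\beta/2}.
\]

Rotate the circle so that $w$ is largest at $0$. For the first determinant use \eqref{jen}
with $v=w_*$. This is allowed by Lemma \ref{profile}(i), since $k>n_1/3$ and $d\le2k$. For
the second, the equality case of \eqref{sz} and convexity give
\[
\log\det T_{d+1}(1/W)=-(d+1)\textstyle\int w+\cE(w)
\ge-(d+1)\int w+\int w\,\cN w_*-\cE(w_*).
\]
The logarithm of the bracket is therefore at least
\[
n_1\textstyle\int w+(m+2)\big(\int w\,\cN w_*-\cE(w_*)\big)-m(\ell+1)-O(n\log\ell).
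\]
By \eqref{adm} and Lemma \ref{profile}(iii), this is at least $(1-o(1))J\ell^2$. \qed

\subsection{Proof of Lemma \ref{local}(b)}\label{pfb}
We construct a monic $a_*$ and normalize it at the end.

\subsubsection{First step: the polynomial $a_*$}
The function $\mu=d-\cN w_*$ has mean $d$ and satisfies $0\le\mu\le d+n_1/3$. Choose
$\theta_1<\dots<\theta_d$ with $\int_0^{\theta_j}\mu\,d\theta/2\pi=j-\frac12$. These points
are cyclically separated by at least $2\pi/(d+n_1/3)$, and they avoid the arc
$|\theta|\le2c\ell/d$. For a function $h$ of bounded variation,
\begin{equation}\label{kok}
\Big|\sum_jh(\theta_j)-\int h\mu\Big|\le\operatorname{Var}h .
\end{equation}
Put
\[
r=1-n^{-5},\quad\zeta_j=re^{i\theta_j},\quad a_*=\prod_j(z-\zeta_j),\quad
\Delta=\prod_{i<j}|\zeta_i-\zeta_j|,\quad\eta_*^2=e^{-\int w_*}.
\]
The claim about the argument holds exactly when $r=1$. The actual value of $r$ changes the
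argument by $o(1)$ on $|\theta|\le c\ell/d$.

Apply \eqref{kok} to $h(\theta)=\log|z-re^{i\theta}|^2$ with $|z|=1$. Its variation is
$O(\log n)$. The integral $\int h\mu$ is the Poisson integral of $w_*$ at $rz$, minus
$\int w_*$. This Poisson integral is within $\log(1/r)\sup|\cN w_*|=o(1)$ of $w_*(z)$. Hence
\begin{equation}\label{astar}
\eta_*^2e^{w_*}/P\le|a_*|^2\le P\eta_*^2e^{w_*}\quad\text{on the circle}.
\end{equation}
In particular $|a_*|\le P|a_*(1)|$ and $\eta_*^2\le Pe^{-\ell}|a_*(1)|^2$.

By separation, $|a_*'(\zeta_j)|\ge\frac12|a_*(e^{i\theta_j})|$. Also
$\Delta^2=\prod_j|a_*'(\zeta_j)|$ and $\int(w_*-\int w_*)\mu=-2\cE(w_*)$. So \eqref{astar}
and \eqref{kok} give
\begin{equation}\label{vdm}
\Delta^2\ge P^{-d}e^{-\cE(w_*)}.
\end{equation}

Let $\mathcal A$ be the set of polynomials
\[
a=a_*\Big(\mathbf e+\sum_{j=1}^d\frac{b_j}{z-\zeta_j}\Big),
\]
where the $b_j\in\mathbb C^m$ have entries of modulus at most $\ell^{-A}n^{-8}$. They
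satisfy $|a-a_*\mathbf e|\le\ell^{-A}|a_*|$. The polynomials $a_*/(z-\zeta_j)$ have
determinant of modulus $\Delta$. So the volume of $\mathcal A$ in the affine space
$a_*\mathbf e+\cP_{d-1}$ is at least $P^{-n}\Delta^{2m}$. It remains to bound from below the
probability $p_*$ that some $a\in\mathcal A$ has $\|a(S)y\|_n\le\eta_*$.

\subsubsection{Second step: a Jacobian}
Let $\Phi(y)$ be the Gram determinant of the map $u\mapsto u(S)y$ from $\cP_{d-1}$ to
$\mathbb C^n$. It is a sum of squared moduli of homogeneous polynomials of degree $md$ in
$y$. For every $y$,
\[
\Phi(y)\vol\{a\in\mathcal A:\|a(S)y\|_n\le\eta_*\}\le(\pi\eta_*^2)^{md}.
\]
Taking expectations,
\begin{equation}\label{kr}
p_*\ge(\pi\eta_*^2)^{-md}\int_{\mathcal A}
\bE\big[\Phi(y);\ \|a(S)y\|_n\le\eta_*\big]\,da .
\end{equation}

We now exhibit annihilated sequences at which $\Phi$ is large. Define $y^\circ$ on
$[0,n+d)$, and extend it by zero, as follows. Its first coordinate is
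$y^{\circ,1}_s=\sum_j\zeta_j^s$. For $2\le l\le m$, its $l$th coordinate $y^{\circ,l}$ is a
unit impulse at time $n-1-(l-2)d$. The impulses generate the last $(m-1)d$ basis vectors of
$\mathbb C^n$. Therefore $\Phi(y^\circ)=\Delta^2\det V^*V$, where
$V=(\zeta_j^i)_{0\le i<n_1+d,\ j\le d}$.

A Vandermonde matrix with $n'$ rows, whose nodes lie on the circle and are separated by
$2\pi/q$, has squared singular values at least $n'-1-q$ \cite{MV,Moi}. Here this bound is
$2n_1/3-1$, and the factor $r$ changes $V$ by $o(1)$ in norm. So
$\Phi(y^\circ)\ge\Delta^2$.

For $a=(a^1,\dots,a^m)\in\mathcal A$, obtain $y^a$ from $y^\circ$ by replacing its first
coordinate with
\[
\frac{a_*}{a^1}(S)\,y^{\circ,1}-\sum_{l\ge2}\frac{a^l}{a^1}(S)\,y^{\circ,l}
\]
and restricting to $[0,n+d)$. The symbols are bounded on the circle, so $\|y^a\|\le P$. On
$[0,n)$ we have $a(S)y^a=a_*(S)y^{\circ,1}=0$. Finally, $y^a$ is holomorphic in
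$(b_j)$ and equals $y^\circ$ at the center of the polydisc. By subharmonicity,
\begin{equation}\label{psh}
\int_{\mathcal A}\Phi(y^a)\,da\ge\Phi(y^\circ)\vol\mathcal A\ge P^{-n}\Delta^{2m+2}.
\end{equation}

\subsubsection{Third step: Gaussian integration}
Fix $a\in\mathcal A$. Write $y=y'+y''$, where $y'$ is the orthogonal projection of $y$ on
the kernel of $y\mapsto a(S)y\in\mathbb C^n$. The event in \eqref{kr} depends only on $y''$
and is invariant under $y''\mapsto e^{i\phi}y''$. Averaging over $\phi$ shows that the
expectation in \eqref{kr} is at least $\bE\Phi(y')$ times the probability of the event.

A polynomial $h$ of a standard complex Gaussian vector satisfies
$\bE|h|^2\ge e^{-|\xi|^2}|h(\xi)|^2$ for every $\xi$. Taking $\xi=y^a/P$ of norm at most
one gives $\bE\Phi(y')\ge P^{-n}\Phi(y^a)$.

For the probability, diagonalize the covariance $T_n(|a|^2)$ of the output, and require each
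coordinate to have squared modulus at most $\eta_*^2/n$. Using $1-e^{-v}\ge(1+1/v)^{-1}$, and
then \eqref{astar}, $w_*\ge0$ and \eqref{sz}, we obtain
\[
\bP(\|a(S)y\|_n\le\eta_*)\ge\det T_n(1+n|a|^2/\eta_*^2)^{-1}
\ge P^{-n}e^{-n\int w_*-\cE(w_*)}.
\]
Inserting these bounds, \eqref{psh} and \eqref{vdm} in \eqref{kr} gives
\[
p_*\ge P^{-n}\exp\Big(-n_1\int w_*-(m+2)\cE(w_*)\Big)=\exp(-(1+o(1))J\ell^2)
\]
by Lemma \ref{profile}(ii). Dividing $a_*$ and $a$ by $|a_*(1)|$ completes the proof. \qed

\subsection{Proof of Lemma \ref{couple}}\label{pfc}
We have $\bE|e_s|^{2+\delta}\le P$. Choose $c_0>0$ so small that $b=T^{1/2-c_0}$ satisfies
$b^{2+\delta}\ge T^{1+c_0}$. Let $\tilde e_s$ be $e_s\mathbf 1_{|e_s|\le b}$ minus its mean.
With probability tending to one, no $e_s$ with $0\le s\le T$ is truncated. The mean has norm
at most $Pb^{-1-\delta}\le PT^{-1/2-2c_0}$. This gives the bound on $F(e-\tilde e)$.
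Bernstein's concentration inequality on a grid of mesh $T^{-3}$ gives the bound on
$F\tilde e$.

For the coupling we use a theorem of Zhai \cite{Zha}. If $k$ centered i.i.d.\ vectors in
$\mathbb R^m$ have norm at most $R$, then their sum divided by $\sqrt k$ is within
$5R\sqrt m(1+\log k)/\sqrt k$, in quadratic Wasserstein distance, of the Gaussian law with
the same covariance. Take $k=\lfloor T^{\min(c_0/2,\,\varepsilon/8)}\rfloor$, and apply this
after truncating $\tilde e_s$ at $k^{1/4}$ and centering again. The discarded second moment
and the distance of the covariance from $I$ are at most $Pk^{-\delta/4}$. So a sum of $k$ of
the $\tilde e_s$ can be coupled with a sum of $k$ standard Gaussian vectors, with mean
squared error at most $kT^{-c}$.

Let $\omega$ be the center of the arc. Cut $[0,T]$ into intervals of length about
$T^{\varepsilon/2}$ and the circle into arcs of length about $T^{-\varepsilon/4}$. Group the
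indices $s$ according to the interval containing $s$ and the arc containing
$e^{-is\omega}$. There are $O(T^{1-\varepsilon/4})$ groups. Within a group, $e^{-is\theta}$
varies by $O(T^{-\varepsilon/4})$ for each $\theta$ in the given arc.

Split each group into blocks of size $k$. This leaves $O(T^{1-\varepsilon/8})$ indices over
in total. Couple the block sums as above, independently for different blocks, and draw all
other $g_s$ independently. For $\theta$ in the arc, $F(\tilde e-g)(\theta)$ is then a sum of
independent centered terms of total variance at most $T^{1-c}$. Truncate the $g_s$,
$0\le s\le T$, at norm $b$. This changes them with probability at most $\exp(-T^c)$, and it
bounds each term by $3kb\le3T^{1/2-c_0/2}$. Bernstein's inequality on the same grid now
proves the lemma, after decreasing $c$. \qed

\end{document}
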